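# A Complete Characterization of Local Markov Equivalence for PC-style Local Causal Discovery and Identification of Controlled Direct Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A controlled direct effect (CDE) can be estimated once the direct causes of the outcome are known. Local causal discovery looks for these causes using conditional independence tests near the outcome. Loranchet and Assaad grouped the directed acyclic graphs (DAGs) that agree on the tests of a local PC-style search into local Markov equivalence classes, and gave necessary conditions for membership. We give a necessary and sufficient condition. Each visited variable receives a *separator graph*, and two DAGs are locally Markov equivalent exactly when their separator graphs coincide. This can be checked in polynomial time and remains true with latent and selection variables. We then determine what a class says about orientations. At hop 0, the possible parent sets of the outcome form an interval that we compute in polynomial time. At every fixed hop $h\ge1$, deciding whether an arrow is common to the class is coNP-complete. Finally, we give a CDE procedure that stops at the first hop at which the tests determine the answer. It uses an NP oracle, and no polynomial-time procedure has this guarantee unless P = NP.

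## 1 Introduction

A controlled direct effect measures the response of an outcome to a treatment when the other direct causes of the outcome are held fixed (Pearl, 2000). An epidemiologist may ask, for example, whether a drug prevents stroke in some way other than by lowering blood pressure. Answering requires the parents of the outcome in the causal DAG, and little else.

It is therefore natural to run the PC algorithm (Spirtes et al., 2000) at the outcome $Y$, then at its neighbors, and so on, until the parents are known. Loranchet and Assaad (2025) formalized the information gathered within $h$ hops as a *local Markov equivalence class* (LMEC). Their Theorem 2 lists five features shared by the members of a class, which they summarize in a *local essential graph* (LEG). They point out that this characterization is incomplete, since different classes can have the same LEG, and that their work assumes causal sufficiency.

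In this paper, we complete the characterization and derive its consequences.

1. We attach to each visited variable a directed graph from which the outcome of every test at that variable can be read. These graphs are a complete invariant of the LMEC, with or without causal sufficiency (Theorem 1).
2. We find exactly which parent sets are compatible with the tests at one variable (Theorem 2). The resulting rule can orient edges at hop 0 although the only unshielded collider is about $n/2$ hops away, where $n$ is the number of variables.
3. We prove that finding all invariant arrows is coNP-hard from hop 1 onward (Theorem 3). No polynomial-time system of orientation rules is therefore complete unless P = NP.
4. We give an optimal stopping rule for CDE identification and determine its complexity (Theorems 4 and 5).

Sections 2 and 3 cover related work and preliminaries. Section 4 characterizes the LMEC, Section 5 shows how to learn it, and Section 6 treats CDEs. Section 7 gives examples and Section 8 concludes. The proofs are in Appendix A.

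## 2 Related Work

Algorithms that orient the edges at a target include MB-by-MB (Wang et al., 2014), CMB (Gao and Ji, 2015) and LDECC (Gupta et al., 2023). Schubert et al. (2026) discuss the errors caused by conditioning only on neighbors. Li et al. (2026) give a sound and complete local algorithm under latent variables and selection bias, with sufficient stopping rules. These works recover the edges that a global method would find at the target. We ask what a partial search already determines. The closest work on that question is Loranchet and Assaad (2025), whose equivalence classes we study. Our proofs do not use their theorems.

Equivalence under a restricted family of tests has been characterized for marginal tests (Textor et al., 2015) and for conditioning sets of bounded size (Wienöbst and Liśkiewicz, 2020; Kocaoglu, 2023). There the family is fixed in advance and covers all pairs of variables. Here it is adaptive, and one endpoint of each test must have been visited. Related hardness results concern moral graphs (Verma and Pearl, 1993) and ancestral graphs with background knowledge (Wang and Zhou, 2026). The latter also uses two-colorings. Our hardness result needs neither latent variables nor background knowledge.

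We borrow several tools. Minimum $d$-separators can be found by network flows (Acid and de Campos, 1996; Tian et al., 1998). The existence of a minimum cut closest to an endpoint is classical (Picard and Queyranne, 1980), and Smucler et al. (2022) use such cuts for covariate adjustment. Reading ancestral relations from minimal separators is the basis of Claassen and Heskes (2011). For separators of size one, our construction is analogous to a dominator tree.

## 3 Preliminaries

Let $\mathcal G$ be a DAG on a set $\mathbf V$ of $n$ nodes. We write $Pa$, $Ne$ and $An$ for parents, neighbors and ancestors, and each node is its own ancestor. A *source* is a node without parents. The nodes within distance $h$ of $Y$ in the skeleton form $NeHood(Y,h,\mathcal G)$. Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders (Verma and Pearl, 1990). The essential graph directs the edges on which all Markov equivalent DAGs agree. Unless stated otherwise, we assume causal sufficiency.

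The *family* of a node consists of the node and its parents. Let $M(\mathbf A)$ be the undirected graph on $An(\mathbf A)$ in which the family of every node of $An(\mathbf A)$ is made a clique. It grows with $\mathbf A$. We write $\perp$ for $d$-separation, and call two nodes *dependent* if $\emptyset$ does not $d$-separate them. We use three standard facts.

- **(P1)** For disjoint sets, $\mathbf A\perp\mathbf B\mid\mathbf Z$ if and only if $\mathbf Z$ separates $\mathbf A$ from $\mathbf B$ in $M(\mathbf A\cup\mathbf B\cup\mathbf Z)$ (Lauritzen et al., 1990).
- **(P2)** The inclusion-minimal $d$-separators of $D$ and $W$ lie in $An(D,W)$. They are exactly the minimal separators of $D$ and $W$ in $M(D,W)$ (Tian et al., 1998).
- **(P3)** Two nodes are dependent if and only if they have a common ancestor.

Following Loranchet and Assaad, we regard the CDE on $Y$ as identifiable when the essential graph has no undirected edge at $Y$. The *verdict* of a DAG is the set $Pa(Y)$ in that case, and "not identifiable" otherwise.

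## 4 Characterization of Local Markov Equivalence

We first describe the tests that a PC-style search makes at one node.

**Definition 1 (Run, level, local test).** The *run* at a node $D$ starts with all other nodes as candidates. In round $s=0,\dots,n-2$, it removes simultaneously every candidate $W$ that is $d$-separated from $D$ by some $s$ other current candidates. The *level* $\lambda(W)$ is the round in which $W$ is removed. A node that is never removed is a *survivor* and has level $\infty$.

A pair $(W,\mathbf Z)$ with $\mathbf Z\subseteq\mathbf V\setminus\{D,W\}$ is a *local test* at $D$ if every node of $\mathbf Z\cup\{W\}$ has level at least $|\mathbf Z|$. The test is *positive* if $D\perp W\mid\mathbf Z$. We write $\mathcal S_D(W)$ for the collection of sets $\mathbf Z$ such that $(W,\mathbf Z)$ is a positive local test.

We include round 0, as the algorithm and worked examples of Loranchet and Assaad do, although their displayed definitions start at $s=1$. Survivors not adjacent to $D$ are their *spurious neighbors*. Two observations will be used throughout.

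- **(O1)** Every $\mathbf Z\in\mathcal S_D(W)$ has size $\lambda(W)$ and is an inclusion-minimal $d$-separator. Indeed, its proper subsets were tested in earlier rounds.
- **(O2)** Neighbors of $D$ survive, and a node $d$-separated from $D$ by $s$ survivors has level at most $s$. Since $Pa(D)$ separates $D$ from its other non-descendants, every survivor is a parent or a descendant of $D$. Hence two nodes are adjacent if and only if each survives the other's run.

**Definition 2 (Local Markov equivalence).** Let $\mathbf R\subseteq\mathbf V$ be a set of *roots*. We write $\mathcal G\equiv_{\mathbf R}\mathcal H$ if, for every $D\in\mathbf R$, every local test at $D$ in $\mathcal G$ has the same outcome in $\mathcal H$.

By induction on the rounds, the two DAGs then have the same levels, so this is an equivalence relation. The class $LMEC(Y,h,\mathcal G)$ is the class of $\mathcal G$ for $\mathbf R=NeHood(Y,h,\mathcal G)$.

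A collection $\mathcal S_D(W)$ can be exponentially large. We will keep only one of its members.

**Lemma 1 (Last separator).** *If $W$ has finite level, there is exactly one $\mathbf L\in\mathcal S_D(W)$ such that $D\perp\mathbf L\setminus\mathbf Z\mid\mathbf Z$ for all $\mathbf Z\in\mathcal S_D(W)$. It is the member whose removal from $M(D,W)$ leaves $W$ in the smallest component.*

We denote this set by $L_D(W)$.

**Definition 3 (Separator graph).** The *separator graph* $K_D(\mathcal G)$ is the directed graph on $\mathbf V$ with an arc $D\Rightarrow W$ for each survivor $W$, and an arc $A\Rightarrow W$ for each $W$ of finite level and each $A\in L_D(W)$.

Its arcs are not causal, and they may form cycles. The level of a non-survivor is its in-degree. Although the graph stores one separator per node, it determines all the others.

**Theorem 1 (Complete characterization of the LMEC).**

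1. *A local test $(W,\mathbf Z)$ at $D$ is positive if and only if $\mathbf Z$ meets every directed path from $D$ to $W$ in $K_D(\mathcal G)$.*
2. *$\mathcal G\equiv_{\mathbf R}\mathcal H$ if and only if $K_D(\mathcal G)=K_D(\mathcal H)$ for all $D\in\mathbf R$. In particular, this characterizes membership in $LMEC(Y,h,\mathcal G)$.*
3. *$K_D(\mathcal G)$ can be computed from $\mathcal G$ with $O(n^2)$ maximum-flow computations.*

*All three statements remain true when the DAGs have additional latent and selection nodes, provided that runs involve only observed nodes and every test also conditions on the selection nodes.*

The representation has optimal size for one root, up to a constant factor. Give $Y$ exactly $\lfloor(n-1)/2\rfloor$ children, and give each remaining node an arbitrary set of parents among them. Then $K_Y(\mathcal G)=\mathcal G$, so there are at least $2^{\lfloor(n-1)^2/4\rfloor}$ classes at hop 0. By contrast, there are at most $3^{n-1}$ LEGs at hop 0.

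We turn to orientations. Let $F(D)$ be the set of survivors from which a directed cycle of $K_D(\mathcal G)$ can be reached.

**Theorem 2 (Possible parents from one run).** *A set $\mathbf P$ is the parent set of $D$ in some $\mathcal H\equiv_{\{D\}}\mathcal G$ if and only if $\mathbf P$ contains $F(D)$ and consists of survivors.*

The rule "orient $A\to D$ for each $A\in F(D)$" is thus sound at every root and every hop. At hop 0 it is complete. The parents of $Y$ are determined at hop 0 exactly when every survivor reaches a cycle.

With several roots, the situation changes. By Definition 4 of Loranchet and Assaad, an edge inside the neighborhood is directed in the LEG when it has the same direction in all members of the LMEC.

**Theorem 3 (Invariant arrows).** *For every fixed $h\ge1$, it is coNP-complete to decide whether a given arrow of $\mathcal G$ inside $NeHood(Y,h,\mathcal G)$ belongs to every DAG of $LMEC(Y,h,\mathcal G)$.*

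*With $h$ part of the input, the problem remains coNP-complete when every root has at most eight neighbors and no spurious neighbor. In that case there are only polynomially many local tests.*

## 5 Local causal discovery

Separator graphs can be learned from local tests alone. The procedure **LocSep**$(D)$ executes the run at $D$ with conditional independence tests in place of $d$-separation. Unlike PC, it finishes the current round for $W$ after finding a first separator. It then selects $L_D(W)$ by the condition in Lemma 1.

Following Loranchet and Assaad, we say that a distribution Markov to $\mathcal G$ is *locally faithful* at $D$ if every independence among the local tests at $D$ is a $d$-separation.

**Proposition 1 (Correctness of LocSep).** *Under local faithfulness at $D$ and with perfect tests, **LocSep**$(D)$ returns $K_D(\mathcal G)$ and performs only local tests. If its last nonempty round is $\sigma$, it performs at most $(n-1)\sum_{s\le\sigma}\binom{n-2}{s}$ tests.*

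## 6 Local causal discovery for identifying CDE

Put $\mathbf R_0=\{Y\}$, and obtain $\mathbf R_{h+1}$ from $\mathbf R_h$ by adding the survivors of the runs at $\mathbf R_h$. This set contains $NeHood(Y,h+1,\mathcal G)$, with equality if the roots have no spurious neighbors. The procedure **LocSep-CDE** repeats two steps for $h=0,1,\dots$

1. Call **LocSep** at the new roots in $\mathbf R_h$.
2. If all DAGs with the separator graphs found so far have the same verdict, return that verdict.

**Theorem 4 (Optimal stopping).** *Assume local faithfulness at the visited roots and perfect tests. Then **LocSep-CDE** stops at a hop $h^*\le n-1$ and returns the verdict of $\mathcal G$. No procedure that is correct on all DAGs can return this verdict from the local tests at $\mathbf R_h$ for any $h<h^*$. Step 2 takes polynomial time with an NP oracle.*

Theorem 7 of Loranchet and Assaad concerns only the answer "not identifiable". Theorem 4 covers both answers, and compares with every possible use of the same tests. The next result shows the cost of this guarantee.

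**Theorem 5 (Hardness of optimal stopping).** *For every fixed $h\ge2$, it is coNP-complete to decide whether all DAGs in $LMEC(Y,h,\mathcal G)$ have the same verdict.*

*Unless P = NP, no procedure based on local tests always stops at $h^*$ while spending, at each hop $h$, time polynomial in $n$ and in the number of local tests at $\mathbf R_h$.*

## 7 Examples

**An unbounded gain in hops.** Take nodes $Y=V_0,V_1,\dots,V_m,A,B$ with $m\ge4$. For $i\le m-2$, give $V_i$ the parents $V_{i+1}$ and $V_{i+2}$. Add $A\to V_{m-1}$ and $A\to B\to V_m$. The only unshielded collider is $V_{m-1}\to V_{m-2}\leftarrow V_m$. A method that starts from unshielded colliders inside the neighborhood therefore orients nothing before hop $\lceil m/2\rceil$.

The graph $M(Y)$ is 2-connected, and the survivors at $Y$ are $V_1$ and $V_2$. All other nodes have level 2, with
$$L_Y(V_i)=\{V_{i-2},V_{i-1}\}\ \ (i\ge3),\qquad L_Y(A)=\{V_{m-1},B\},\qquad L_Y(B)=\{V_m,A\}.$$
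Both survivors reach the cycle $A\Rightarrow B\Rightarrow A$. Theorem 2 gives $Pa(Y)=\{V_1,V_2\}$ at hop 0.

**Arrows missed by the earlier construction.** Take $X\to N\leftarrow W$, $N\to Y$ and $X\to Y$, with $h=1$. The tests show that $X$ and $W$ are independent, while $N$ and $Y$ depend on both. So neither $N$ nor $Y$ is an ancestor of $X$ or $W$. Moreover $\{X,N\}\in\mathcal S_Y(W)$, so $N\in An(Y)$ by (P2). All three arrows of the triangle are therefore invariant in the LMEC.

Read literally, the construction in Theorem 3 of Loranchet and Assaad leaves this triangle undirected, because $W$ is outside the neighborhood. The triangle then satisfies their non-orientability criterion, although the CDE is identifiable. By our Theorem 3, no polynomial-time construction recovers all invariant arrows unless P = NP.

## 8 Conclusion

Local Markov equivalence is equality of separator graphs, and it can be tested in polynomial time. The orientations implied by a class are easy to find at hop 0 and hard to find at every later hop. Optimal stopping for CDE identification is possible with an NP oracle.

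This work has three limitations. We do not settle the complexity of the verdict problem of Theorem 5 at $h=1$. Theorems 2 to 5 assume causal sufficiency. Finally, the results concern perfect tests, and we report no finite-sample experiments.

## A Proofs

We drop the subscript $D$ when the root is fixed. In an undirected graph, $\partial\mathbf B$ is the set of nodes outside $\mathbf B$ that are adjacent to $\mathbf B$.

### A.1 Proof of Lemma 1

We begin with an auxiliary lemma.

**Lemma 2.** *Let $\mathbf Z\subseteq An(D,W)$ separate $D$ from $W$ in $M(D,W)$. Every edge of $M(D,W)$ with an endpoint in the component of $D$ in $M(D,W)-\mathbf Z$ is an edge of $M(\{D\}\cup\mathbf Z)$.*

*Proof.* The edge lies in the family of some $V\in An(D,W)$. Suppose $V\notin An(\{D\}\cup\mathbf Z)$. Then $V$ has a directed path to $W$ avoiding $\mathbf Z$. The given endpoint is equal or adjacent to $V$, so it lies in the component of $W$, a contradiction. ∎

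*Proof of Lemma 1.* Put $s=\lambda(W)$. For $\mathbf Z\in\mathcal S(W)$, let $\mathbf B_{\mathbf Z}$ be the component of $W$ in $M(D,W)-\mathbf Z$. By (O1) and (P2), $\partial\mathbf B_{\mathbf Z}=\mathbf Z$. Choose $\mathbf L\in\mathcal S(W)$ minimizing $|\mathbf B_{\mathbf L}|$, and take any $\mathbf Z\in\mathcal S(W)$.

The sets $\partial(\mathbf B_{\mathbf L}\cap\mathbf B_{\mathbf Z})$ and $\partial(\mathbf B_{\mathbf L}\cup\mathbf B_{\mathbf Z})$ lie in $\mathbf L\cup\mathbf Z$ and separate $D$ from $W$. Each has at least $s$ elements, since otherwise $W$ would have been removed earlier. The function $|\partial\mathbf B|=|\mathbf B\cup\partial\mathbf B|-|\mathbf B|$ is submodular, so their sizes sum to at most $2s$. Hence the first set belongs to $\mathcal S(W)$, and the choice of $\mathbf L$ gives $\mathbf B_{\mathbf L}\subseteq\mathbf B_{\mathbf Z}$. It follows that
$$\mathbf L\subseteq\mathbf B_{\mathbf Z}\cup\mathbf Z.\tag{1}$$
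By (P1), $D\perp\mathbf L\setminus\mathbf Z\mid\mathbf Z$.

For uniqueness, let $\mathbf Z\ne\mathbf L$ and take $A\in\mathbf Z\setminus\mathbf L$. Since $\mathbf Z$ is minimal, some path from $D$ to $A$ has all its other nodes in the component of $D$ in $M(D,W)-\mathbf Z$. By (1), this path avoids $\mathbf L$. By Lemma 2, it lies in $M(\{D\}\cup\mathbf L)$. So $A$ is $d$-connected to $D$ given $\mathbf L$, and $\mathbf Z$ does not have the stated property. ∎

### A.2 Proof of Theorem 1

Let $(W,\mathbf Z)$ be a local test and put $s=|\mathbf Z|$. Note that every node of $L(A)$ has level at least $\lambda(A)$.

**Item 1, necessity.** Suppose the test is positive. Let $\mathbf B$ consist of the nodes outside $\mathbf Z\cup\{D\}$ that have level at least $s$ and are $d$-separated from $D$ by $\mathbf Z$. For $A\in\mathbf B$ we have $\lambda(A)=s$ and $\mathbf Z\in\mathcal S(A)$. Lemma 1 gives $L(A)\subseteq\mathbf B\cup\mathbf Z$. So every arc into $\mathbf B$ starts in $\mathbf B\cup\mathbf Z$. As $W\in\mathbf B$ and $D\notin\mathbf B$, every directed path from $D$ to $W$ meets $\mathbf Z$.

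**Item 1, sufficiency.** Now let $\mathbf B$ consist of the nodes with a directed path to $W$ in $K_D-\mathbf Z$, including $W$, and suppose $D\notin\mathbf B$. Every $A\in\mathbf B$ has finite level at least $s$, and $L(A)\subseteq\mathbf B\cup\mathbf Z$. We show that $D\perp A\mid\mathbf Z$ for all $A\in\mathbf B$.

First consider $\mathbf B_0=\mathbf B\cap An(D)$, and put $\mathbf Z_0=\mathbf Z\cap An(D)$. For $A\in\mathbf B_0$, (P2) gives $L(A)\subseteq\mathbf B_0\cup\mathbf Z_0$. Suppose some path in $M(D)$ from $D$ to $\mathbf B_0$ avoids $\mathbf Z_0$, and stop it at its first node $A\in\mathbf B_0$. It then avoids $L(A)$, which is impossible because $M(D,A)=M(D)$. Thus $D\perp\mathbf B_0\mid\mathbf Z_0$. For any $A\in\mathbf B_0$, the test $(A,\mathbf Z_0)$ is local and positive. So $|\mathbf Z_0|=\lambda(A)\ge s$, and $\mathbf Z_0=\mathbf Z$.

We treat the nodes $A\in\mathbf B\setminus An(D)$ by induction along a topological order of $\mathcal G$. Put $\mathbf T=L(A)$. By (P2), each node of $\mathbf T\setminus\mathbf Z$ is in $\mathbf B_0$ or is a proper ancestor of $A$ in $\mathbf B$. Hence
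$$D\perp\mathbf T\setminus\mathbf Z\mid\mathbf Z.\tag{2}$$
If $\mathbf T\subseteq\mathbf Z$, then $|\mathbf T|\ge s$ gives $\mathbf T=\mathbf Z$, and we are done. Otherwise pick $C\in\mathbf T\setminus\mathbf Z$. The test $(C,\mathbf Z)$ is local and positive, so $\mathbf Z\subseteq An(D,C)\subseteq An(D,A)$.

Suppose a path from $D$ to $A$ in $M(D,A)$ avoids $\mathbf Z$. It meets $\mathbf T$. By Lemma 2, its segment up to the first node of $\mathbf T$ lies in $M(\{D\}\cup\mathbf T)$. This contradicts (2), by (P1). Therefore $D\perp A\mid\mathbf Z$.

**Item 2.** The graph $K_D$ determines the levels, hence which tests are local. By item 1, it determines their outcomes. Conversely, the condition in Lemma 1 involves only tests $(A,\mathbf Z)$ with $A\in\mathbf L\setminus\mathbf Z$, and these are local. So the local tests determine $K_D$.

**Item 3.** In round $s$, for each candidate $W$, compute a minimum vertex cut between $D$ and $W$ in $M(D,W)$. Give capacity 1 to the current candidates and infinite capacity to all other nodes. By (P2), $W$ is removed exactly when the cut has size $s$. In that case $L(W)$ is the minimum cut closest to $W$, which is read from the residual network.

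**Latent and selection nodes.** None of the arguments above requires every node to be a candidate, and none uses (O2). They therefore apply when latent nodes are excluded from the start. For a set $\Sigma$ of selection nodes, replace $An(\mathbf A)$ by $An(\mathbf A\cup\Sigma)$ and $M(\mathbf A)$ by $M(\mathbf A\cup\Sigma)-\Sigma$. Then (P1) and (P2) hold for $d$-separation given $\mathbf Z\cup\Sigma$, and the proofs are unchanged. ∎

### A.3 Proof of Theorem 2

Let $\mathbf A$ be the set of nodes other than $D$ that reach a cycle of $K_D$. No cycle contains $D$.

**Necessity.** Let $\mathcal H\equiv_{\{D\}}\mathcal G$. By (P2), an arc $C\Rightarrow W$ with $C\ne D$ implies that, in $\mathcal H$, $C$ is an ancestor of $D$ or a proper ancestor of $W$. Since $\mathcal H$ is acyclic, every cycle of $K_D$ contains an ancestor of $D$. Being an ancestor of $D$ propagates backward along arcs, so $\mathbf A\subseteq An(D)$ in $\mathcal H$. By (O2), $F(D)\subseteq Pa(D)$ in $\mathcal H$, and all parents survive.

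**Sufficiency.** Write $\mathbf F=F(D)$. For $W\in\mathbf A\setminus\mathbf F$, take the component of $W$ in $M(D)-L(W)$, computed in $\mathcal G$. Let $\mathbf U$ be the union of these components. It contains neither $D$ nor a parent of $D$, and hence no survivor. Since $L(W)\subseteq\mathbf A\subseteq\mathbf U\cup\mathbf F$, we have $\partial\mathbf U\subseteq\mathbf F$.

Call a node *outer* if it is not $D$, not a survivor and not in $\mathbf U$. Define $\mathcal H$ by the following edges:

- the edges of $\mathcal G$ inside $\mathbf U\cup\mathbf F$;
- an edge into $D$ from each node of $\mathbf P$, and an edge from $D$ to every other survivor;
- an edge into each outer node $W$ from each node of $L(W)$.

All cycles of $K_D$ lie in $\mathbf A$, so $\mathcal H$ is acyclic. The parent set of $D$ in $\mathcal H$ is $\mathbf P$.

In $\mathcal G$, a directed path from $\mathbf U$ to $D$ stays in $\mathbf U$ until it reaches $\mathbf F$. So $\mathbf U\subseteq An(D)$ in $\mathcal H$ too. In $\mathcal G$, any family of an ancestor of $D$ that meets $\mathbf U$ lies in $\mathbf U\cup\mathbf F$. So the edges of $M(D)$ incident with $\mathbf U$ are the same in both DAGs.

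In both, an induced path of $M(D)$ from $D$ to $W\in\mathbf U$ consists of $D$, one node of $\mathbf F$, and nodes of $\mathbf U$. These paths are therefore the same. Consequently $W$ has the same minimal separators in both DAGs, and they lie in $\mathbf U\cup\mathbf F$. In particular, arcs of $K_D$ that leave outer nodes enter only outer nodes.

We prove by induction on the round that each local test $(W,\mathbf Z)$ has the same outcome in both DAGs. If $W$ is a survivor, it is negative in both. If $W\in\mathbf U$, use (O1) and the previous paragraph. For outer $W$, use a second induction along a topological order of $\mathcal H$.

We may assume that the test is positive in at least one DAG. Then $\mathbf Z$ contains no descendant of $W$ in $\mathcal H$. If the test is positive in $\mathcal H$, this follows from (P2), since $W\notin An(D)$ there. If it is positive in $\mathcal G$, Theorem 1 and minimality show that each node of $\mathbf Z$ has a directed path to $W$ in $K_D$. Such a node is either not outer or a proper ancestor of $W$ in $\mathcal H$. In neither case is it a descendant of $W$.

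Thus $W\notin An(\{D\}\cup\mathbf Z)$ in $\mathcal H$, and a $d$-connecting path from $D$ must enter $W$ through a parent. This gives, in $\mathcal H$,
$$D\perp W\mid\mathbf Z\iff D\perp C\mid\mathbf Z\ \text{ for all }C\in L(W)\setminus\mathbf Z.$$
The tests on the right are local, so the same equivalence holds in $\mathcal G$ by Theorem 1. Their outcomes agree by induction. ∎

### A.4 Proofs of Proposition 1 and Theorem 4

*Proposition 1.* By induction on the round, local faithfulness makes **LocSep** perform exactly the local tests, with the correct outcomes. These determine $K_D$, as shown in A.2. Round $s$ has at most $(n-1)\binom{n-2}{s}$ tests. ∎

*Theorem 4.* Neighbors of a root survive, and survivors are dependent on the root. So $\mathbf R_{n-1}$ is the connected component of $Y$.

Let $\mathcal H$ be equivalent to $\mathcal G$ at these roots. By (O2), it has no edge leaving this component and has the same skeleton on it. The endpoints of an unshielded triple have a positive local test, and the middle node is a collider exactly when it is absent from the conditioning set. So $\mathcal H$ has the same unshielded colliders on the component, and the same verdict. The procedure therefore stops. Its answer is correct because $\mathcal G$ is among the DAGs considered in Step 2.

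For $h<h^*$, Theorem 1 gives a DAG with a different verdict and the same outcomes for all local tests at $\mathbf R_h$. No correct procedure can answer from those tests.

Separator graphs and verdicts are computable in polynomial time. Hence the existence of two compatible DAGs with different verdicts is an NP question. If the answer is no, further oracle calls construct one compatible DAG, edge by edge, and we return its verdict. ∎

### A.5 Proofs of Theorems 3 and 5

Both problems are in coNP: guess a counterexample $\mathcal H$ and apply Theorem 1. For hardness, let $\varphi$ be a CNF formula in which every variable occurs, and no clause is empty or contains a variable together with its negation. We first treat $h\ge2$.

#### Construction

The *elements* are the literals (both signs of every variable) and three extra nodes $p_1,p_2,p_3$. Let $\mathbf A_1,\dots,\mathbf A_m$ consist of a *pair set* $\{v,\neg v\}$ for each variable, and a *clause set* $C\cup\{p_1,p_2,p_3\}$ for each clause $C$. A red–blue coloring of the elements is *admissible* if $p_1,p_2$ are red and every $\mathbf A_j$ contains both colors.

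The *frame* is a directed path $t\to\cdots\to X\to Y$ with $h+1$ edges, followed by a tree directed away from $Y$ with all leaves at depth $h-1$. Let $\mathbf Q=\{q_1,\dots,q_m,r\}$. Make each node of $\mathbf Q$ a parent of exactly one leaf, so that every leaf has between 1 and $d$ parents in $\mathbf Q$. We use two versions:

- for fixed $h$, the tree is a path and $d=m+1$;
- for bounded degree, the tree is binary with $m+1$ leaves, $h-1=\lceil\log_2(m+1)\rceil$ and $d=1$.

Put $k=d+3$. Add nodes $o_1,\dots,o_m$ and $z$, and sets $\mathbf T=\{w_1,\dots,w_{k-1}\}$ and $\mathbf S=\{g_1,\dots,g_k\}$. In the following list, an arrow between sets stands for all arrows between their members:
$$\mathbf A_j\to o_j\to q_j,\qquad r\to\mathbf T\to q_j,\qquad\{r\}\cup\mathbf T\to\mathbf S\to z,$$
$$\{p_1,p_2,p_3\}\to t,\qquad\text{red elements}\to\mathbf S,\qquad\text{blue elements}\to z.$$

Let $\mathcal G$ use the admissible coloring whose blue elements are $p_3$ and the positive literals. The root set $\mathbf R=NeHood(Y,h,\mathcal G)$ consists of $\mathbf Q$ and the frame without $t$.

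No root has a spurious neighbor. To see this, let $W$ be a non-neighbor of a root $D$. If $(D,W)=(r,z)$, the neighbors $\mathbf S$ separate them, as shown in Step 1. Otherwise no child of $D$ in $An(D,W)$ has a second parent, so the neighbors of $D$ in $M(D,W)$ are true neighbors. In both cases (O2) applies. In the binary version the roots have degree at most 8, so all local tests have $|\mathbf Z|\le8$.

#### Step 1: all admissible colorings give the same local tests at $\mathbf R$

Fix $D\in\mathbf R$. For $W\notin\mathbf S\cup\{z\}$, the graph $M(D,W)$ avoids $\mathbf S\cup\{z\}$ and does not depend on the coloring. By induction on the rounds, neither do $\lambda(W)$ and $\mathcal S_D(W)$. Now let $W\in\mathbf S\cup\{z\}$. All paths below are in $M(D,W)$.

*Case $D=r$.* The nodes of $\mathbf S$ are neighbors of $r$. They are also adjacent to $z$, and removing them cuts $z$ and the blue elements from the rest. So $\mathcal S_r(z)=\{\mathbf S\}$.

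*Case $D=q_j$.* The $k$ parents $\mathbf T\cup\{o_j\}$ separate $D$ from $W$. There are also $k$ internally disjoint paths from $D$ to $W$. Of these, $k-1$ are $q_j-w_b-W$ if $W\in\mathbf S$, and $q_j-w_b-g_b-z$ if $W=z$. The last is $q_j-o_j-e-W$, where $e\in\mathbf A_j$ is red if $W\in\mathbf S$ and blue if $W=z$. Hence $\lambda(W)=k$.

The elements of $\mathbf A_j$ have level 1, with separator $\{o_j\}$. So every $\mathbf Z\in\mathcal S_D(W)$ contains $o_j$. Its other $k-1$ nodes miss some $g\in\mathbf S$, where we take $g=W$ if $W\in\mathbf S$. The paths through $g$ then force $\mathbf T\subseteq\mathbf Z$. Thus $\mathcal S_{q_j}(W)=\{\mathbf T\cup\{o_j\}\}$.

*Case $D$ in the frame.* Put $\mathbf Q_D=Pa(D)\cap\mathbf Q$. This set and the frame parent of $D$ separate $D$ from $W$. So every $\mathbf Z\in\mathcal S_D(W)$ has size at most $|\mathbf Q_D|+1\le k-2$. It therefore misses some $w\in\mathbf T$ and some $g\in\mathbf S$, again with $g=W$ if $W\in\mathbf S$. The paths $D-q-w-g$ for $q\in\mathbf Q_D$, continued to $W$, force $\mathbf Q_D\subseteq\mathbf Z$.

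The one remaining node of $\mathbf Z$ must cut both paths that follow the frame to $t$ and continue to $g$ through $p_1$ or $p_2$. So it is a frame node. Conversely, $\mathbf Q_D\cup\{v\}$ is a separator for a frame node $v$ exactly when $v$ meets all frame paths from $D$ to $t$. Neither this condition nor the level of $v$ depends on the coloring. In particular, $\{X\}\in\mathcal S_Y(g)$ for every $g\in\mathbf S$.

#### Step 2: if $\varphi$ is satisfiable, some $\mathcal H\equiv_{\mathbf R}\mathcal G$ contains $Y\to X$

Color the true literals of a satisfying assignment blue and all other elements red. This coloring is admissible, and $p_1,p_2,p_3$ now have the same children.

Add $p_1\to p_2\to p_3$ and $p_1\to p_3$. This changes no local test at a root $D$. Indeed, if $An(D,W)$ contains a common child of the $p_i$, they were already pairwise adjacent in $M(D,W)$. Otherwise $An(D,W)$ contains no $p_i$, or else $W$ is some $p_i$ and is independent of $D$ in both DAGs.

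Now reverse the path from $t$ to $Y$ and the three edges $p_i\to t$. The nodes involved form an ancestral set with no unshielded collider, before or after the reversal. All other nodes keep their parents. The result is a Markov equivalent DAG containing $Y\to X$. Its verdict is "not identifiable".

#### Step 3: if some $\mathcal H\equiv_{\mathbf R}\mathcal G$ contains $Y\to X$, then $\varphi$ is satisfiable

In this step, ancestors, sources and moral graphs refer to $\mathcal H$. By round 0, each root is dependent on the same nodes in $\mathcal H$ as in $\mathcal G$.

**(a) Nodes independent of $r$.** Let $\mathbf I$ be the set of these nodes. It consists of the elements, the nodes $o_j$ and the non-leaf frame nodes. By (P3), it is closed under taking ancestors. Each $q_j$ and each leaf lies outside $\mathbf I$ and has a survivor in $\mathbf I$. That survivor cannot be its descendant, so it is a parent by (O2).

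**(b) The position of $\mathbf S$.** Each node of $\mathbf S$ is dependent on $Y$, whereas $r$ and the nodes of $\mathbf T$ are not. So $\mathbf S\cap An(\{r\}\cup\mathbf T)=\emptyset$. By (O2), the nodes of $\mathbf S$ are descendants of $r$. By (P2), they are ancestors of $z$.

In $\mathcal G$, the unique minimal separator of $r$ and $q_j$ is $\mathbf T$, and its nodes survive at $r$. So $r\perp q_j\mid\mathbf T$ holds in $\mathcal H$ too. If some $g\in\mathbf S$ were an ancestor of $q_j$, its directed path to $q_j$ would avoid $\mathbf T$. Then (P1) would give $r\perp g\mid\mathbf T$, although $g$ survives at $r$. Hence no node of $\mathbf S\cup\{z\}$ is an ancestor of $q_j$.

**(c) Two kinds of sources.** From now on, let $g$ be the first node of $\mathbf S$ in a topological order. Let $\mathbf B$ be the component of $z$ in $M(r,z)-\mathbf S$. It does not contain $r$. Call a source of $\mathcal H$ *near* if it is an ancestor of $g$, and *far* if it lies in $\mathbf B$.

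The proper ancestors of $g$ avoid $\mathbf S$ and include $r$. They induce a connected subgraph of $M(r,z)$, because the parents of $g$ are pairwise adjacent there. So no source is both near and far. A source outside $\mathbf I$ is an ancestor of $r$, hence near. Thus all far sources lie in $\mathbf I$.

**(d) Each $q_j$ has a far source among its ancestors.** By Step 1, $(z,\mathbf S)$ is a negative local test at $q_j$. Suppose $An(q_j)\cap\mathbf B=\emptyset$. Adding the families of the ancestors of $q_j$ to $M(r,z)$ then adds no edge at $\mathbf B$. So $\mathbf S$ would $d$-separate $q_j$ from $z$, a contradiction.

Take a node of $An(q_j)\cap\mathbf B$ and a directed path to it from a source. By (b), this path avoids $\mathbf S$. So the source is far.

**(e) Each $q_j$ has a near source in $\mathbf I$ among its ancestors.** By Step 1, $(g,\mathbf T)$ is a negative local test at $q_j$, and $\mathbf T\subseteq An(q_j,g)$ by (P2). So some path from $q_j$ to $g$ in $M(q_j,g)$ avoids $\mathbf T$. Let $v$ be its first node in $An(g)$. Every edge before $v$ has an endpoint outside $An(g)$, so it belongs to $M(q_j)$.

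Thus $v$ is a common ancestor of $q_j$ and $g$, joined to $q_j$ in $M(q_j)-\mathbf T$. By (b), $v\notin\{r,z\}\cup\mathbf T\cup\mathbf S$. By (a), $v$ lies in $\mathbf I$ or has a parent in $\mathbf I$. Any source that is an ancestor of this node of $\mathbf I$ is as required.

**(f) No $o_i$ is a source.** Choose $e\in\mathbf A_i$ and a set $\mathbf A_l$ that meets $\mathbf A_i$ but omits $e$. If $\mathbf A_i$ is a clause set, take $e=p_1$ and the pair set of one of its variables. If it is a pair set, take a clause containing one of its literals, and let $e$ be the other literal.

The nodes $q_i$ and $e$ are dependent but are separated by $\{o_i\}$. So a collider-free path between them passes through $o_i$. If $o_i$ were a source, it would therefore be an ancestor of $e$. Being dependent on $q_l$, it would also be an ancestor of $q_l$. Then $e$ and $q_l$ would be dependent, which is false in $\mathcal G$.

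**(g) The assignment.** By (f), a source in $\mathbf I\cap An(q_j)$ is an element of $\mathbf A_j$ or a frame node. The second case can occur only for a clause set. For a pair set, (c), (d) and (e) now show that one literal is far and the other is near. Declare the far literals true.

We finally use $Y\to X$. Since $\{X\}\in\mathcal S_Y(g)$ and $X\notin An(Y)$, (P2) gives $X\in An(g)$, and so $Y\in An(g)$. Any source among the $p_i$ and the frame nodes is dependent on $Y$ or equal to it. It is therefore an ancestor of $Y$, and so is near. Hence the far source given by (d) for a clause set is a literal of that clause. The assignment satisfies $\varphi$.

#### Step 4: conclusion

By (O2), $X$ and $Y$ are adjacent throughout the class. Steps 2 and 3 show that $X\to Y$ is invariant if and only if $\varphi$ is unsatisfiable. This proves Theorem 3 for fixed $h\ge2$ and for the bounded-degree version.

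For $h=1$, take the construction for $h=2$, whose tree has a single leaf $c$. Add $X\to c$ and use $c$ as the target. Its 1-hop neighborhood is $\mathbf Q\cup\{X,Y,c\}$. Steps 1 and 2 hold as written, with $X$ serving as the frame parent of $c$ in the last case of Step 1. Step 3 uses only roots in this neighborhood. This completes the proof of Theorem 3.

For Theorem 5, return to $h\ge2$. The verdict of $\mathcal G$ is $\{X\}$, because the unshielded collider $p_1\to t\leftarrow p_2$ forces the directions along the frame. If $\varphi$ is satisfiable, Step 2 gives a member of the class with a different verdict.

Suppose $\varphi$ is unsatisfiable, so that every member contains $X\to Y$. In any member, the other neighbors of $Y$ are survivors at $Y$, hence children of $Y$ in $\mathcal G$. Each such child $u$ is separated from $X$ by a local test whose conditioning set contains $Y$. This rules out $X\to Y\leftarrow u$. So every member has $Pa(Y)=\{X\}$. The class is a union of Markov equivalence classes, so every verdict is $\{X\}$. This proves the first statement of Theorem 5.

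In the bounded-degree version, $\mathbf R_h=\mathbf R$ and there are polynomially many local tests. A procedure as in the second statement could be simulated through hop $h$ in polynomial time, with its tests answered by $d$-separation in $\mathcal G$. It would stop by hop $h$ exactly when $\varphi$ is unsatisfiable, which gives P = NP. ∎
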